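# A Conditioning Proof of the Kwon–Mbakop Theorem on the Number of Components of a Non-parametric Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwon and Mbakop estimate the number of components of a non-parametric finite mixture by comparing the tail singular values of an empirical integral operator with a data-driven threshold. We give a short, self-contained proof of their main theorem, for the same estimator, threshold and class of kernels. The original proof combines a vector-valued Bernstein inequality with a concentration inequality for the empirical variance. We use neither. After conditioning on one coordinate of the sample and applying a projection, the summands have non-random norms, and one Hoeffding-type bound, which we prove, suffices. The argument also lowers the bound on the overestimation probability from $2\delta$ to $\delta$.

## 1. Introduction

A finite mixture describes a population made of several unobserved groups, and fitting one usually requires knowing how many groups there are. Suppose that $X^1$ and $X^2$ are independent given a latent variable with $M$ values. The distribution of $X=(X^1,X^2)$ is then

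$$F(x_1,x_2)=\sum_{m=1}^M\pi_mF^1_m(x_1)F^2_m(x_2),\qquad \pi_m>0. \tag{1.1}$$

No parametric form is assumed for the $F^k_m$. Identification in such models is studied by Allman, Matias and Rhodes [1], and Kasahara and Shimotsu [6] show that a linear independence condition identifies $M$.

Kwon and Mbakop [7] express $M$ as the rank of an integral operator and estimate that rank by thresholding. Their main result (Theorem 3.1 of [7]) consists of three finite sample inequalities and a consistency statement. Its difficult part is the bound on the probability of overestimating the rank. To obtain it, they control the whole estimation error by Lemma 2 of Smale and Zhou [12], which rests on the martingale inequality of Pinelis ([9], Theorem 3.4). The result involves an unknown variance, which they control by Hoeffding's inequality for U-statistics [4]. A union bound and the Hoffman–Wielandt inequality finish the argument. We know of no other proof. The later empirical Bernstein inequalities of Wolfer and Alquier [13] and of Martinez-Taboada and Ramdas [8] also control the whole error, and come with different thresholds.

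This paper proves the theorem by another route, which has three advantages. First, the population variance never appears, so it need not be estimated and no Bernstein or Bennett inequality is needed. Secondly, nothing is imported beyond textbook facts such as Jensen's inequality, the singular value decomposition and uniqueness of Fourier transforms. Thirdly, the conclusion is stronger: the overestimation bound is halved, and it survives the removal of the variance correction from the threshold.

Section 2 presents the model and explains the idea. Section 3 states the theorem, and Section 4 concludes. The proofs are collected in Section 5.

**Notation.** All spaces are real, and all projections are orthogonal. On $L^2(\mathbb R)$, the operator $v\otimes u$ is $w\mapsto\langle u,w\rangle v$. For operators, $\|\cdot\|$ always means the Hilbert–Schmidt norm. Thus $\|v\otimes u\|=\|v\|\|u\|$, and $\|A\|^2=\|AQ\|^2+\|A(I-Q)\|^2$ for every projection $Q$. For a finite rank operator $A$ with singular values $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, we put

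$$r_j(A)=\Big(\sum_{i\ge j}\sigma_i(A)^2\Big)^{1/2}.$$

## 2. Model and identification

### 2.1. The operators

We work in the setting of Theorem 3.1 of [7]: $X\in\mathbb R^2$ satisfies (1.1) and has a square integrable density $f$. Other cases are discussed in Remark 3.3. Define $T$ on $L^2(\mathbb R)$ by

$$(Tw)(x_2)=\int w(x_1)f(x_1,x_2)\,dx_1,\qquad R=\operatorname{rank}(T).$$

The following condition is needed only to conclude that $R=M$.

**Assumption 2.1 (Linear independence).** Each of the families $\{F^1_m\}_{m=1}^M$ and $\{F^2_m\}_{m=1}^M$ is linearly independent.

Fix $h>0$ and a kernel $K\in L^1(\mathbb R)\cap L^2(\mathbb R)$ whose Fourier transform is non-zero almost everywhere. The kernel may be asymmetric and may change sign. Let $K_h=h^{-1}K(\cdot/h)$ and $k_a=K_h(\cdot-a)$. All the translates $k_a$ have the same norm, which we call $\kappa$. Set

$$T_{h,x}=k_{x_2}\otimes k_{x_1},\qquad T_h=E\,T_{h,X}.$$

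(In [7], $T_{h,x}$ is written with $K_h(a-\cdot)$ in place of $k_a$. The distances $\|T_{h,x}-T_{h,x'}\|$ are the same in both conventions.)

**Proposition 2.1.**

(a) *We have $1\le R\le M$, and $R=M$ under Assumption 2.1.*

(b) *The range of $T_h$ has dimension $R$ and contains $E[k_{X^2}\mid X^1]$ almost surely.*

(c) *No non-zero element of that range is a finite linear combination of translates $k_a$.*

The rank statements, and the Fourier argument by which we prove them, are due to [7]. We also use the classical formula of Schmidt [11] and Eckart and Young [2], in the following form.

**Proposition 2.2.** *For $A$ of finite rank and $j\ge1$,*

$$r_j(A)=\min\{\|AQ\|:\ Q\text{ a projection},\ \dim\ker Q<j\}.$$

*In particular, $|r_j(A)-r_j(B)|\le\|A-B\|$ for $A,B$ of finite rank.*

### 2.2. Connection to the approach of Kwon and Mbakop

Given an i.i.d. sample $X_1,\dots,X_N$ with $N\ge2$, let

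$$\hat T_h=\frac1N\sum_{i=1}^NT_{h,X_i}.$$

The rank is overestimated when $r_{R+1}(\hat T_h)$ is large. Kwon and Mbakop bound this quantity by $\|\hat T_h-T_h\|$. We bound it by $\|\hat T_hQ\|$, where $Q$ projects onto the null space of $E[\hat T_h\mid X^1_1,\dots,X^1_N]$. The operator $\hat T_hQ$ has conditional mean zero, and it is the average of the operators

$$k_{X^2_i}\otimes Qk_{X^1_i},\qquad\text{whose norms are}\quad \kappa\,\|Qk_{X_i^1}\|.$$

Once the first coordinates are fixed, these norms are constants. The sum of squared bounds in Hoeffding's inequality is therefore exactly the observed sum of squares, and the empirical variance enters through an identity.

Conditioning so as to freeze a sum of squares is an old device, used by Efron [3] for Student's statistic under symmetry. Here the product form of $T_{h,x}$ and the constant norm of $k_a$ play the role of symmetry.

## 3. Estimation

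For $0<\delta<1/2$, write

$$t=\frac{\ln(2/\delta)}N,\qquad L_h=\sup_{x,x'\in\mathbb R^2}\|T_{h,x}-T_{h,x'}\|,\qquad \hat U=\frac1{N(N-1)}\sum_{i\ne j}\|T_{h,X_i}-T_{h,X_j}\|^2.$$

Distinct translates of $K_h$ are different functions, so $0<L_h\le2\kappa^2$. The threshold and the estimator of [7] are

$$\hat\tau=2L_ht+\sqrt{t\Big(\hat U+L_h^2\sqrt{\ln(1/\delta)/N}\Big)},\qquad \widehat M=\#\{j:\ r_j(\hat T_h)\ge\hat\tau\}. \tag{3.1}$$

We need one concentration inequality.

**Proposition 3.1.** *Let $W_1,\dots,W_N$ be independent random elements of a separable Hilbert space, with $\|W_i\|\le c_i$ for constants $c_i$. For every $s>0$,*

$$P\Big(\Big\|\sum_i(W_i-EW_i)\Big\|^2>2s\sum_ic_i^2\Big)\le2e^{-s}.$$

For centered $W_i$ this is contained in Theorem 3.5 of Pinelis [9]. We need the same constant without centering, and give a direct proof. The use of $\cosh\|\cdot\|$ comes from Pinelis and Sakhanenko [10], and the comparison with a two-point variable from Hoeffding [4]. Kallenberg and Sztencel [5] give a related reduction of dimension.

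The next proposition is the main step.

**Proposition 3.2.** *With probability at least $1-\delta$,*

$$r_{R+1}(\hat T_h)\le2L_ht+\sqrt{t\hat U}.$$

**Theorem 3.1.** *In the setting of Section 2.1, let $N\ge2$ and $0<\delta<1/2$, and define $\widehat M$ by (3.1). Then*

$$P(\widehat M\le R)\ge1-\delta, \tag{3.2}$$

$$P\big(\sigma_R(T_h)>2\hat\tau\ \text{ and }\ \|\hat T_h-T_h\|\le\hat\tau\big)\le P(\widehat M=R), \tag{3.3}$$

$$P\big(\sigma_R(T_h)+\|\hat T_h-T_h\|<\hat\tau\big)\le P(\widehat M<R). \tag{3.4}$$

*If $\delta=\delta(N)\to0$ and $\ln(1/\delta(N))=o(N)$, then $P(\widehat M=R)\to1$. If Assumption 2.1 also holds, then $R=M$, and $\widehat M$ is consistent for $M$.*

This is Theorem 3.1 of [7], with $1-\delta$ in place of $1-2\delta$ in (3.2).

**Remark 3.1.** We neither use nor reprove Proposition 3.1 of [7], by which $\hat\tau$ bounds the whole error with high probability. It is not needed for an explicit guarantee either. Let $\bar\tau=L_h\big(2t+\sqrt{t+t^{3/2}}\big)$. We show in the proof of the theorem that, whenever $\bar\tau<\sigma_R(T_h)$,

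$$P(\widehat M\ne R)\le\delta+2\exp\Big(-\frac{N(\sigma_R(T_h)-\bar\tau)^2}{2\kappa^4}\Big). \tag{3.5}$$

**Remark 3.2.** The constant $L_h$ can be removed from the procedure. If $t<1/2$, inequality (5.3) below shows that the rule

$$\#\Big\{j:\ r_j(\hat T_h)>\sqrt{t\hat U/(1-2t)}\Big\}$$

also exceeds $R$ with probability at most $\delta$.

**Remark 3.3.** The extensions discussed in [7] follow in the same way. For vector-valued $X^1$ and $X^2$, use product kernels and replace $\kappa^2$ by $\|T_{h,x}\|$ in (3.5).

If $X$ has no density, set $R=\operatorname{rank}(T_h)$ and read (5.1) below as an identity of measures, with $u_\ell$ and $v_\ell$ in the spans of $\{F^1_m\}$ and $\{F^2_m\}$. The law of $X^2$ given $X^1=a$ is then $\sum_\ell(du_\ell/dF^1)(a)\,v_\ell$, where $F^1$ is the law of $X^1$. So parts (a) and (b) of Proposition 2.1 hold with the same proof. Part (c) may fail, but it is used only for the boundary case $\|\hat T_h-T_h\|=\hat\tau$ in (3.3). In this wider setting we therefore obtain the whole theorem, with $\|\hat T_h-T_h\|<\hat\tau$ in (3.3).

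## 4. Conclusion

The guarantees for the Kwon–Mbakop estimator do not require a data-driven confidence ball around $T_h$. It is enough to control one projection of $\hat T_h$, and conditioning reduces this to a Hoeffding bound. We have treated the closed-form threshold for which their theorem is stated. The numerically computed threshold used in their simulations, and the choice of $h$ and $K$, are separate questions.

## 5. Proofs

**Proof of Proposition 2.1.** As a measure, $F$ dominates $\pi_mF^1_m\times F^2_m$. Hence each $F^k_m$ has a density $f^k_m$, which is square integrable because $\pi_m\|f^1_m\|\|f^2_m\|\le\|f\|$. Take a representation

$$f(x_1,x_2)=\sum_{\ell=1}^nu_\ell(x_1)v_\ell(x_2),\qquad u_\ell\in\operatorname{span}\{f^1_m\},\quad v_\ell\in\operatorname{span}\{f^2_m\}, \tag{5.1}$$

with $n$ minimal, so that $1\le n\le M$. Both $\{u_\ell\}$ and $\{v_\ell\}$ are linearly independent, since a linear relation would allow us to shorten the sum.

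Convolution with $K_h$ is injective on finite signed measures. Indeed, if $K_h*\nu=0$, then the continuous Fourier transform of $\nu$ vanishes almost everywhere, so $\nu=0$. Thus $\{K_h*u_\ell\}$ and $\{K_h*v_\ell\}$ are linearly independent too.

For any two linearly independent families $\{p_\ell\}$ and $\{q_\ell\}$, the range of $\sum_\ell q_\ell\otimes p_\ell$ is $\operatorname{span}\{q_\ell\}$, because $w\mapsto(\langle p_\ell,w\rangle)_\ell$ is onto. Apply this to

$$T=\sum_\ell v_\ell\otimes u_\ell,\qquad T_h=\sum_\ell(K_h*v_\ell)\otimes(K_h*u_\ell),$$

and, under Assumption 2.1, to $T=\sum_m\pi_mf^2_m\otimes f^1_m$. We obtain $R=n$ and (a). We also find that the range of $T_h$ is the $R$-dimensional space $K_h*V$, where $V=\operatorname{span}\{v_\ell\}$.

By (5.1), the conditional density of $X^2$ given $X^1$ belongs to $V$. Its convolution with $K_h$ is $E[k_{X^2}\mid X^1]$, which proves (b). Finally, a finite combination of translates has the form $K_h*\nu$ with $\nu$ finitely supported. If it lies in $K_h*V$, then $\nu$ has a density by injectivity, and so $\nu=0$. This proves (c). ∎

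**Proof of Proposition 2.2.** Let $(e_i)$ be an orthonormal basis with $A^*Ae_i=\sigma_i(A)^2e_i$, and put $p_i=\|(I-Q)e_i\|^2$. Then

$$\|AQ\|^2=\sum_i\sigma_i(A)^2(1-p_i),\qquad0\le p_i\le1,\qquad\sum_ip_i=\dim\ker Q\le j-1.$$

The singular values are non-increasing, so the first sum is smallest when $p_1=\dots=p_{j-1}=1$. This is attained by $\ker Q=\operatorname{span}\{e_1,\dots,e_{j-1}\}$. The second assertion follows because each map $A\mapsto\|AQ\|$ is 1-Lipschitz. ∎

**Proof of Proposition 3.1.** We first show that, for a fixed vector $y$ and a random vector $W$ with $\|W\|\le c$,

$$E\cosh\|y+W\|\le e^{c^2/2}\cosh\|y+EW\|. \tag{5.2}$$

Write $y=\rho u$ with $\rho\ge0$ and $\|u\|=1$. Since $|\langle u,W\rangle|\le c$, we may introduce a random variable $\xi\in\{-c,c\}$ with $E[\xi\mid W]=\langle u,W\rangle$. Then

$$\|y+W\|^2\le\rho^2+2\rho\langle u,W\rangle+c^2=E[(\rho+\xi)^2\mid W].$$

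The function $z\mapsto\cosh\sqrt z=\sum_nz^n/(2n)!$ is increasing and convex on $[0,\infty)$. Jensen's inequality therefore gives $E\cosh\|y+W\|\le E\cosh(\rho+\xi)$.

The second derivative of $\lambda\mapsto\ln Ee^{\lambda\xi}$ is the variance of a law on $\{-c,c\}$, so it is at most $c^2$. Hence $Ee^{\pm\xi}\le e^{\pm E\xi+c^2/2}$, and

$$E\cosh(\rho+\xi)\le e^{c^2/2}\cosh(\rho+E\xi).$$

Since $|\rho+E\xi|=|\langle u,y+EW\rangle|\le\|y+EW\|$, inequality (5.2) follows.

Now let $S_n=\sum_{i\le n}(W_i-EW_i)$ and $v=\sum_ic_i^2$. We may assume $v>0$. For $\lambda>0$, apply (5.2) conditionally on $S_{n-1}$, with $y=\lambda(S_{n-1}-EW_n)$ and $W=\lambda W_n$. Induction gives $E\cosh(\lambda\|S_N\|)\le e^{\lambda^2v/2}$. Taking $\lambda=\sqrt{2s/v}$ and using Markov's inequality,

$$P(\|S_N\|^2>2sv)\le\frac{e^s}{\cosh(2s)}\le2e^{-s}.\qquad∎$$

**Proof of Proposition 3.2.** Fix the values of $X^1_1,\dots,X^1_N$. All probabilities and expectations in this proof are conditional on them, and it suffices to prove the conditional statement. The variables $X^2_i$ remain independent. By Proposition 2.1(b), the operator

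$$\bar T=E\hat T_h=\frac1N\sum_i(Ek_{X^2_i})\otimes k_{X^1_i}$$

has rank at most $R$. Let $Q$ be the projection onto its null space, and put $D=\|\hat T_hQ\|$. Then

$$r_{R+1}(\hat T_h)\le D=\|(\hat T_h-\bar T)Q\|\le L_h.$$

The first inequality is Proposition 2.2. The last holds because $\hat T_h$ and $\bar T$ are both averages of operators $T_{h,x}$.

The operators $W_i=T_{h,X_i}Q=k_{X^2_i}\otimes Qk_{X^1_i}$ are independent, and $\sum_iEW_i=N\bar TQ=0$. Their norms $\kappa\|Qk_{X^1_i}\|$ are non-random. We can therefore apply Proposition 3.1 in the space of Hilbert–Schmidt operators, with $c_i=\|W_i\|$ and $s=\ln(2/\delta)$. With probability at least $1-\delta$,

$$D^2\le\frac{2t}N\sum_i\|W_i\|^2=2t\Big(D^2+\frac1{2N^2}\sum_{i\ne j}\|W_i-W_j\|^2\Big)\le2tD^2+t\hat U. \tag{5.3}$$

The equality splits an empirical second moment into squared mean and variance. The last step uses $\|W_i-W_j\|\le\|T_{h,X_i}-T_{h,X_j}\|$. Since $D\le L_h$, we get $D^2\le2L_htD+t\hat U$, and hence $D\le2L_ht+\sqrt{t\hat U}$. ∎

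**Proof of Theorem 3.1.** Write $\hat r_j=r_j(\hat T_h)$, $\varepsilon=\|\hat T_h-T_h\|$ and $\sigma=\sigma_R(T_h)$. The sequence $\hat r_j$ is non-increasing, so

$$\widehat M\ge j\iff\hat r_j\ge\hat\tau.$$

As $\hat\tau>2L_ht+\sqrt{t\hat U}$, Proposition 3.2 gives (3.2).

By Proposition 2.1(b), $r_R(T_h)=\sigma>0$ and $r_{R+1}(T_h)=0$. Proposition 2.2 then yields

$$|\hat r_R-\sigma|\le\varepsilon,\qquad\hat r_{R+1}\le\varepsilon. \tag{5.4}$$

The event in (3.3) allows $\varepsilon=\hat\tau$, a boundary case that the proof in [7] does not address. To cover it, we check that the second inequality in (5.4) is strict. If $Q_0$ projects onto the null space of $T_h$, then

$$\varepsilon^2=\|\hat T_hQ_0\|^2+\|\hat T_h(I-Q_0)-T_h\|^2.$$

The first term is at least $\hat r_{R+1}^2$. The second is positive by Proposition 2.1(c), because $T_h\neq0$ and the range of $\hat T_h$ consists of finite combinations of translates. Thus $\hat r_{R+1}<\varepsilon$.

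On the event in (3.3) we now have $\hat r_{R+1}<\hat\tau<\sigma-\varepsilon\le\hat r_R$, so $\widehat M=R$. On the event in (3.4) we have $\hat r_R\le\sigma+\varepsilon<\hat\tau$, so $\widehat M<R$. This proves both inequalities.

Finally, $\hat U\le L_h^2$ and $\ln(1/\delta)/N\le t$ give $\hat\tau\le\bar\tau$, with $\bar\tau$ as in Remark 3.1. By (5.4), the event $\widehat M<R$ forces $\varepsilon>\sigma-\bar\tau$. When $\bar\tau<\sigma$, Proposition 3.1 with $W_i=T_{h,X_i}$ and $c_i=\kappa^2$ bounds the probability of this by $2\exp(-N(\sigma-\bar\tau)^2/(2\kappa^4))$. Together with (3.2), this proves (3.5). If $\delta(N)\to0$ and $\ln(1/\delta(N))=o(N)$, then $\bar\tau\to0$, and the right-hand side of (3.5) tends to zero. The last assertion follows from Proposition 2.1(a). ∎

## References

[1] Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* **37**, 3099–3132.

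[2] Eckart, C. and Young, G. (1936). The approximation of one matrix by another of lower rank. *Psychometrika* **1**, 211–218.

[3] Efron, B. (1969). Student's t-test under symmetry conditions. *J. Amer. Statist. Assoc.* **64**, 1278–1302.

[4] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

[5] Kallenberg, O. and Sztencel, R. (1991). Some dimension-free features of vector-valued martingales. *Probab. Theory Related Fields* **88**, 215–247.

[6] Kasahara, H. and Shimotsu, K. (2014). Non-parametric identification and estimation of the number of components in multivariate mixtures. *J. R. Stat. Soc. Ser. B* **76**, 97–111.

[7] Kwon, C. and Mbakop, E. (2021). Estimation of the number of components of nonparametric multivariate finite mixture models. *Ann. Statist.* **49**, 2178–2205. Result numbers refer to arXiv:1908.03656.

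[8] Martinez-Taboada, D. and Ramdas, A. (2024). Empirical Bernstein in smooth Banach spaces. arXiv:2409.06060.

[9] Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**, 1679–1706.

[10] Pinelis, I. F. and Sakhanenko, A. I. (1986). Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.* **30**, 143–148.

[11] Schmidt, E. (1907). Zur Theorie der linearen und nichtlinearen Integralgleichungen. I. *Math. Ann.* **63**, 433–476.

[12] Smale, S. and Zhou, D.-X. (2007). Learning theory estimates via integral operators and their approximations. *Constr. Approx.* **26**, 153–172.

[13] Wolfer, G. and Alquier, P. (2022). Variance-aware estimation of kernel mean embedding. arXiv:2210.06672.
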